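# The Price of Trait-Specific Instruments in Mediation Analysis with Mendelian Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAGIC estimator of Lyu, Wu, Ma and Wang instruments an exposure and a mediator with different sets of genetic variants, and it can be more efficient than using the union of the sets when they are known. We determine the worst-case cost of this choice. With known sets, its sandwich variance is at most $9/8$ times that of the union estimator, and the constant is sharp. With estimated sets, the cost is polynomial. We consider three independent association studies of $p$ independent variants, with equal standard errors, i.i.d. genetic effects, balanced pleiotropy (normal for the outcome), bounded causal effects, and squared error truncated at one. The worst-case ratio of the risk of optimally tuned MAGIC to the minimax risk has exact order $\sqrt p$. The lower bound covers every method that reads the outcome study through its sum of squares and a bounded number of scores, each an arbitrary function of one other study. In the extremal design all such methods have risk bounded away from zero, while summing MAGIC's own corrected equations over the union attains the minimax rate. For sign-symmetric effects that are null at least half the time and bounded by $\sqrt{2r\log p}$ standard errors, we find the exact exponent of the cost for every $r>0$.

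## 1 Introduction

### 1.1 Background and contribution

Mendelian randomization (MR) can split the effect of an exposure on an outcome into a direct part and a part that passes through a mediator. It needs only summary statistics from three genome-wide association studies (GWAS). The analyst must decide which variants (SNPs) instrument which trait. Multivariable MR usually pools the SNPs selected for either trait. Lyu, Wu, Ma and Wang (2023) instead give each trait its own estimating equation, summed over its own selected SNPs. Their estimator, MAGIC, corrects the associations of selected and unselected SNPs alike.

Their efficiency theorem treats the relevant SNP sets as known. It shows that MAGIC ties with debiased multivariable MR (DMVMR) when the two sets coincide, and gives sufficient conditions for a gain otherwise. They leave open whether MAGIC is always at least as efficient. The theorem also leaves open what happens when the sets are selected from the data.

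This manuscript answers both questions. The first two contributions below concern the model and loss described in the abstract, which are made precise in Section 2.

First, we prove a lower bound for *all* trait-specific instruments (Theorem 1). An estimator may build $K$ arbitrary scores from the exposure GWAS and $K$ from the mediator GWAS, and apply them to the outcome GWAS. It may process the results in any way, with full access to the first two studies. In a design where a fraction $\pi$ of SNPs affects both traits, its risk is at least of order $1/\{K(1+p\pi^2)\}$, however strong the exposure effects are. We also obtain a polynomial loss in the Gaussian design family simulated by Lyu et al., when the exposure effects are sufficiently larger than the mediator effects (Corollary 1). In both designs the two relevant sets coincide, so the oracle comparison is a tie.

Second, we show that this is the largest possible loss (Theorem 2). No estimator improves on optimally tuned MAGIC by more than a factor of order $\sqrt p$ in risk, where tuning includes the option of no screening. Pooling the selected sets achieves this factor in the extremal design, and matching it with trait-specific scores takes order $\sqrt p$ scores. For sparse sign-symmetric designs we also determine how the exponent of the loss depends on the largest effect size.

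Third, we settle the oracle question, for fixed effects and arbitrary standard errors (Theorem 3). MAGIC can have larger sandwich variance than DMVMR, but by at most the sharp factor $9/8$.

### 1.2 Existing literature

Sanderson et al. (2019) and Carter et al. (2021) describe multivariable MR and its use for mediation. Ye et al. (2021) remove measurement error bias in the univariable problem. Ma et al. (2023) remove the winner's curse by rerandomization and Rao–Blackwellization, and Liu et al. (2026) extend that method to allow sample structure. Our upper bounds use the construction of Ma et al. in the form given by Lyu et al. We claim no novelty for the corrections or for the practice of pooling instruments.

For many weak instruments and several exposures, available methods include profile likelihood (Wang et al., 2021), bias-corrected estimating equations (Yang et al., 2023) and spectral regularization (Wu et al., 2024). Grant et al. (2026) give a recent numerical comparison. The closest theory is that of Wu et al. They prove asymptotic normality when the smallest eigenvalue of the instrument strength matrix is much larger than the square root of the number of SNPs used. Our Lemma 2 is a finite-sample, post-selection counterpart of their rate, and the covariance formula (6) appears in their work. These papers analyze particular estimators. We know of no earlier lower bound for the class of trait-specific instruments.

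It is well understood that one GWAS can sharpen another (Turley et al., 2018), and that weighting instruments can improve MR (Zhao et al., 2019). Our exponent calculations follow those for sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004; Cai et al., 2011). A detection bound is not enough here, because our estimators may know exactly which SNPs are relevant.

The main lemma draws on two older ideas. A low-dimensional subspace cannot approximate many orthogonal vectors, as in Barron (1993). A party cannot prepare for many possible queries at once, as in one-way communication complexity (Kremer et al., 1999). The new ingredient is a coupling that controls the sum of two subspaces chosen from dependent data.

## 2 Method

### 2.1 Framework overview

We measure associations in units of their common standard error. For SNP $j$, let $a_j$ be its effect on the exposure and $\delta_j$ its direct effect on the mediator. The exposure has effect $\tau_X$ on the mediator, so the associations with the two traits are
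$$\beta_j=(a_j,\ \tau_Xa_j+\delta_j)^\top .$$
The direct effects of the exposure and the mediator on the outcome are $\gamma=(\theta,\tau_Y)^\top$. The mediation effect is $\tau=\tau_X\tau_Y$.

**Assumption 1 (Summary data).** For $j=1,\dots,p$ we observe
$$W_j=(X_j,M_j)^\top=\beta_j+(\epsilon_{Xj},\epsilon_{Mj})^\top,\qquad Y_j=\beta_j^\top\gamma+\alpha_j+\epsilon_{Yj}.$$
The pairs $(a_j,\delta_j)$ have a common law $G$ that is invariant under $\delta\mapsto-\delta$. The errors are standard normal, and $\alpha_j\sim\mathcal N(0,\omega^2)$ for a fixed $\omega\ge0$. All pairs, errors and $\alpha_j$ are independent. Finally, $|\tau_X|\le1$ and $\gamma\in\Gamma=[-1,1]^2$.

We call $(G,\tau_X)$ a *design*. It may depend on $p$. We write $X,M,Y,a,\delta$ for the corresponding vectors in $\mathbb R^p$, and put $\sigma^2=1+\omega^2$.

### 2.2 MAGIC and its pooled version

Fix $\lambda\ge0$ and $\eta>0$. With independent $Z_j,Z_j'\sim\mathcal N(0,\eta^2)$, the selected sets are
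$$\mathcal S_{\mathtt x}=\{j:|X_j+Z_j|>\lambda\},\qquad \mathcal S_{\mathtt m}=\{j:|M_j+Z_j'|>\lambda\}.$$
Put $d_\eta=1+\eta^{-2}$ and $\widetilde W_j=W_j-\eta^{-2}(Z_j,Z_j')^\top$. Let $\mathcal O$ be the $\sigma$-field generated by the two sets and all variables in Assumption 1. Define
$$\widehat W_j=\mathbb E[\widetilde W_j\mid\mathcal O],\qquad \widehat Q_j=\mathbb E[\widetilde W_j\widetilde W_j^\top-d_\eta \mathsf I\mid\mathcal O],\qquad \psi_j(\gamma)=\widehat W_jY_j-\widehat Q_j\gamma .$$

Given $\mathcal O$, the variables $Z_j$ and $Z_j'$ are independent truncated normals. Evaluating their first two moments gives the formulas in Section 2.4 of Lyu et al. In their notation, $\widehat W_j=(\hat\beta_{X_j,\mathtt{bc}},\hat\beta_{M_j,\mathtt{bc}})^\top$ and $\widehat Q_j=\widehat W_j\widehat W_j^\top-\mathrm{diag}(\hat\varsigma_{X_j},\hat\varsigma_{M_j})$.

MAGIC and the pooled estimator solve, respectively,
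$$\sum_{j\in\mathcal S_{\mathtt x}}\psi_{j1}(\gamma)=\sum_{j\in\mathcal S_{\mathtt m}}\psi_{j2}(\gamma)=0\qquad\text{and}\qquad\sum_{j\in\mathcal S_{\mathtt x}\cup\mathcal S_{\mathtt m}}\psi_j(\gamma)=0 .$$
Both use $\hat\tau_X=\sum_{\mathcal S_{\mathtt x}}\widehat Q_{j,12}/\sum_{\mathcal S_{\mathtt x}}\widehat Q_{j,11}$ and $\hat\tau=\hat\tau_X\hat\tau_Y$. An estimate is set to zero if its linear system is singular. At $\lambda=0$, both reduce to DMVMR on all SNPs.

### 2.3 Estimators with trait-specific instruments

**Definition.** Let $\zeta$ be any randomization independent of the variables in Assumption 1. Let $U\subset\mathbb R^p$ be spanned by $K$ measurable functions of $(X,\zeta)$, and let $V\subset\mathbb R^p$ be spanned by $K$ measurable functions of $(M,\zeta)$. A *$K$-score estimator* is any measurable function of
$$\big(X,\ M,\ \zeta,\ \Pi_{U+V}Y,\ \|Y\|\big),$$
where $\Pi$ denotes orthogonal projection.

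MAGIC is a 1-score estimator for every tuning, even with different cutoffs for the two traits. Its scores have coordinates $\widehat W_{j1}\mathbf 1(j\in\mathcal S_{\mathtt x})$ and $\widehat W_{j2}\mathbf 1(j\in\mathcal S_{\mathtt m})$. The class also contains:

- MAGIC with its weights replaced by any single-trait shrinkage or machine learning weights;
- any rule that chooses among $K$ tunings by comparing their point estimates;
- any function of the Gram matrix of $(X,M,Y)$. When all SNPs are used, this includes DMVMR, its spectral regularization, and profile likelihood with quadratic loss.

The class does not cover weights that combine both studies SNP by SNP. The pooled estimator uses such weights. So does two-step MR when exposure SNPs are removed from the mediator's set.

For a given design, the *risk* of $\hat\gamma$ is
$$\sup_{\gamma\in\Gamma}\mathbb E\big[|\hat\gamma-\gamma|^2\wedge1\big].$$
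The risk for a scalar effect is defined in the same way. We truncate because ratio estimators need not have moments.

Let $R_*$ be the infimum of the risk over all estimators, and $R_K$ the infimum over $K$-score estimators. Let $R_{\mathtt{MAGIC}}$ and $R_{\mathtt{pool}}$ be the infima over $\lambda\ge0$ and $\eta>0$ for the two estimators above. Every infimum may use knowledge of the design. Thus $R_*\le R_1\le R_{\mathtt{MAGIC}}$ and $R_*\le R_{\mathtt{pool}}$.

## 3 Theoretical investigation

All proofs are in the Supplementary Material.

### 3.1 Notations and assumptions

Positive constants $c,C$ depend only on $\omega$ and on quantities declared fixed, and may change between lines. We take $p\ge2$ and write $\phi$ for the standard normal density in the relevant dimension.

**Assumption 2 (Sparse effects).** Each SNP independently has an indicator $I_j\sim\mathrm{Bernoulli}(\pi)$, where $0<\pi\le1/2$. If $I_j=0$, then $(a_j,\delta_j)=(0,0)$. If $I_j=1$, the pair has a law $G_1$ that is invariant under $\delta\mapsto-\delta$.

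We use two such designs.

- **Design A.** $G_1$ is uniform on $\{\pm\mu\}\times\{\pm1\}$, with $\mu\ge1$ and $\tau_X=1/(2\mu)$.
- **Design B.** $G_1=\mathcal N(0,v_{\mathtt x})\otimes\mathcal N(0,v_\delta)$, with $v_{\mathtt x},v_\delta>0$ and $\tau_X$ fixed. Put $v_{\mathtt m}=\tau_X^2v_{\mathtt x}+v_\delta$ and $\bar v=\max(1,v_{\mathtt m})$.

In both, a SNP is associated with the exposure exactly when it is associated with the mediator. Design B is the family behind DGP 1 of Lyu et al., with a binomial number of relevant SNPs.

Under Assumption 2, define
$$\bar q(t)=\sup_{|m|\le t}\mathbb P(I_j=1\mid M_j=m),\qquad T_j=|\tau_Xa_j+\epsilon_{Mj}|+|\delta_j| .$$
The function $\bar q$ measures how well the mediator GWAS alone can recognize a relevant SNP. The variable $T_j$ bounds $|M_j|$ and does not depend on the sign of $\delta_j$.

The first lemma is our main tool. It limits how much of $\delta$ the two score spaces can capture together. The difficulty is that $U$ and $V$ may be nearly parallel, so separate bounds for each say nothing about $U+V$.

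**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $U,V$ be as in the Definition, except that $U$ may also depend on $a$ and $(I_j)_{j\le p}$. For a Borel set $D\subset[0,t]$, put $\xi_j=\delta_j\mathbf 1(T_j\in D)$. Suppose that $|\xi_j|\le h$ and $\mathbb E[\xi_j^2\mid a_j,I_j=1,T_j\le t]\le\nu$. Then for every integer $N\ge1$ with $N\bar q(t)\le1$,*
$$\mathbb E\|\Pi_{U+V}\xi\|^2\le K\Big(\nu+\frac{2p\,\mathbb E\xi_1^2+h^2\log N}{N}\Big).$$

The second lemma supplies all of our upper bounds on risk.

**Lemma 2.** *Let Assumption 1 hold. Let $\mathcal S$ be determined by $(\mathcal S_{\mathtt x},\mathcal S_{\mathtt m})$, and let $\hat\gamma$ solve $\sum_{j\in\mathcal S}\psi_j(\gamma)=0$.*

*(a) If $\ell$ is the smallest eigenvalue of $\sum_{j\in\mathcal S}\beta_j\beta_j^\top$, then*
$$\mathbb E\big[|\hat\gamma-\gamma|^2\wedge1\mid(\beta_j)_{j\le p},\mathcal S_{\mathtt x},\mathcal S_{\mathtt m}\big]\le Cd_\eta^2\Big(\frac1\ell+\frac{|\mathcal S|}{\ell^2}\Big).$$

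*(b) Suppose $\mathcal S\supset\mathcal S_{\mathtt x}\cap J$ for a nonrandom index set $J$, and put $n=|J|\,\mathbb P(1\in\mathcal S_{\mathtt x},|a_1|\ge1,\delta_1\ge1)$. Then the risk of $\hat\gamma$ is at most $Cd_\eta^2\,\mathbb E|\mathcal S|/n^2$.*

### 3.2 A lower bound for trait-specific instruments

**Theorem 1.** *Let Assumptions 1 and 2 hold. For a sufficiently large constant $C$, put*
$$\mathcal I=\begin{cases}CK(1+p\pi^2)&\text{in Design A},\\[2pt] Ke^{C\sqrt{\log p}}\,(1+p\pi^{1+1/\bar v})&\text{in Design B}.\end{cases}$$
*For every $K$-score estimator there is a $\gamma\in\Gamma$ at which*
$$\mathbb P\big(|\hat\tau_Y-\tau_Y|\ge\tfrac12\mathcal I^{-1/2}\big)\ge\tfrac14 .$$
*In particular, $R_K\ge1/(16\mathcal I)$. The probability bound also holds for $\theta$ and for $\tau$, with the threshold multiplied by $|\tau_X|$. All statements remain true if the exposure scores may use the true effects $a$.*

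In Design A, an analyst who knew every $\beta_j$ would have information of order $p\pi$ about $\tau_Y$. A bounded number of trait-specific scores retains at most order $1+p\pi^2$.

The lost information lies in the SNPs that the exposure GWAS selects and the mediator GWAS rejects. Lyu et al. correct the mediator associations of these SNPs for the loser's curse, but use them only as regressors. The pooled estimator also uses them as instruments.

**Corollary 1.** *Consider Design B with $\tau_X\ne0$. Fix $\eta>0$ and suppose that $u:=v_{\mathtt x}/(1+\eta^2)>\bar v$. Let $\pi=p^{-b}$ for a fixed $0<b<u/(1+u)$. Then the following hold as $p\to\infty$ for each of $\theta$, $\tau_Y$ and $\tau$.*

*(i) Every $K$-score estimator with $K=p^{o(1)}$ has risk at least $p^{-o(1)}\min\{1,\,p^{-1+b(1+1/\bar v)}\}$.*

*(ii) The pooled estimator with $\lambda^2=2(1+\eta^2)(1+1/u)\log(1/\pi)$ has risk at most $C\sqrt{\log p}\;p^{-1+b(1+1/u)}$.*

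For example, take $v_{\mathtt x}=10$, $v_\delta=0.6$, $\tau_X=0.2$, $\eta=0.5$ and $b=1/2$. The pooled estimator of the mediation effect has risk $O(p^{-7/16}\sqrt{\log p})$, while no tuning of MAGIC attains any polynomial rate. The DGP 1 simulations in the main text of Lyu et al. have $u=8$ and $\bar v=8.6$, just outside the range of the corollary.

Their normality theorem assumes that the two selected sets have comparable size and strength. Our bounds do not contradict it. They show that without that assumption the method can fail even though the data are informative.

### 3.3 The exact worst-case price

For fixed $r>0$, let $\mathcal G_p(r)$ be the set of designs satisfying three conditions:

- $G$ is invariant under a sign change of either coordinate;
- $G$ has mass at least $1/2$ at the origin;
- $|\beta_j|^2\le2r\log p$ almost surely.

Define
$$\Lambda(r)=\min_{1\le s\le2}\Big\{1-\frac s2+rs(s-1)\Big\}=\begin{cases}2r,&0<r\le1/6,\\[2pt]1-\dfrac{(1+2r)^2}{16r},&1/6\le r\le1/2,\\[6pt]1/2,&r\ge1/2.\end{cases}\tag{1}$$

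**Theorem 2.** *Let Assumption 1 hold, and let $p$ be sufficiently large.*

*(i) With suprema over all designs,*
$$c\sqrt p\ \le\ \sup\frac{R_1}{R_{\mathtt{pool}}}\ \le\ \sup\frac{R_{\mathtt{MAGIC}}}{R_*}\ \le\ C\sqrt p .\tag{2}$$
*The lower bound is attained by Design A with $\pi=p^{-1/2}$ and $\mu^2=2.5\log p$. In that design,*
$$R_{\mathtt{pool}}\asymp R_*\asymp p^{-1/2},\qquad R_K\asymp K^{-1}\ \text{ uniformly over }1\le K\le\sqrt p .\tag{3}$$

*(ii) If the suprema in (2) are restricted to $\mathcal G_p(r)$, both equal $p^{\Lambda(r)+o(1)}$.*

On the scale of root mean squared error, MAGIC can therefore be improved by a factor of order $p^{1/4}$ and no more. The full exponent is reached once the largest effects reach $\sqrt{\log p}$, which is below the usual significance threshold $\sqrt{2\log p}$.

### 3.4 Efficiency compared to DMVMR with known instrument sets

We now take the oracle setting of Lyu et al., in place of Assumption 1. The $\beta_j$ are fixed and $\gamma\in\mathbb R^2$ is unrestricted. The normal errors of $W_j$ have any positive diagonal covariance $\Sigma_j$, and that of $Y_j$ has any variance $\sigma_{Yj}^2>0$. The $\alpha_j$ have mean zero and finite variances. All errors and $\alpha_j$ are independent.

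Let $\Omega_j$ be the covariance matrix of
$$\psi_j^*=\sigma_{Yj}^{-2}\{W_j(Y_j-W_j^\top\gamma)+\Sigma_j\gamma\},$$
and let $D_j$ be the diagonal zero–one matrix that marks the nonzero coordinates of $\beta_j$. Sums below run over the SNPs with $\beta_j\ne0$. Oracle MAGIC solves $\sum D_j\psi_j^*=0$ and oracle DMVMR solves $\sum\psi_j^*=0$.

Since $D_j\beta_j=\beta_j$, both systems have expected coefficient matrix $\mathsf M=\sum\sigma_{Yj}^{-2}\beta_j\beta_j^\top$, which we assume invertible. Their sandwich variances are
$$\mathsf V^*=\mathsf M^{-1}\Big(\sum D_j\Omega_jD_j\Big)\mathsf M^{-1},\qquad \mathsf V^*_{\mathtt{DMVMR}}=\mathsf M^{-1}\Big(\sum\Omega_j\Big)\mathsf M^{-1}.\tag{4}$$

**Theorem 3.** *In the oracle setting, for every pattern of overlap between the two instrument sets,*
$$\mathsf V^*\preceq\tfrac98\,\mathsf V^*_{\mathtt{DMVMR}}.\tag{5}$$
*The constant cannot be reduced, even for the variance of $\hat\tau_Y$ with nested sets, unit standard errors and $\alpha_j=0$.*

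## 4 Conclusion

Giving each trait its own instruments costs at most a factor $9/8$ in variance when the instruments are known. Under Assumption 1 it costs up to order $\sqrt p$ in risk when each trait must find its instruments in its own GWAS. Better single-trait selection or bias correction cannot remove this loss.

We have used the pooled estimator, with design-dependent tuning, only to show that the lost information can be recovered. We do not claim that it is best in every design, and we have not derived its limiting distribution. Linkage disequilibrium and overlapping samples are outside our model.

## Supplementary Material

We use two standard facts.

*Two-point bound.* Suppose two laws of the data have Kullback–Leibler divergence at most $1/2$, and their target values are at distance $2t$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence, for any estimator, the two probabilities of an error of at least $t$ sum to at least $1/2$.

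*Covariance formula.* Let $e\sim\mathcal N(0,\Sigma)$ be independent of a mean-zero variable $\varepsilon$. For fixed $\beta$ and $\gamma$, the vector $(\beta+e)(\varepsilon-e^\top\gamma)+\Sigma\gamma$ has mean zero. By the normal fourth-moment formula, its covariance is
$$(\mathbb E\varepsilon^2+\gamma^\top\Sigma\gamma)(\beta\beta^\top+\Sigma)+\Sigma\gamma\gamma^\top\Sigma .\tag{6}$$

### S1 Proof of Lemma 1

Condition on $\zeta$. We construct $N$ copies of the experiment that share one mediator GWAS and whose vectors $\xi$ have disjoint supports.

**Step 1: a decomposition.** Let $P$ be the law of one record $(I,a,\delta,X,M)$. The variable $T=|M-\delta|+|\delta|$ is a function of the record. Put $A=\{I=1,T\le t\}$ and $\rho=P(A)$. We have $\xi=0$ off $A$, so we may assume $\rho>0$.

Let $P_1=P(\cdot\mid A)$, and let $g$ be the density of $M$ under $P_1$. Let $f_1$ be the density of $M$ given $I=1$. Then $g$ vanishes outside $[-t,t]$, and $\rho g\le\pi f_1$. The condition $N\bar q(t)\le1$ says that $(N-1)\pi f_1\le(1-\pi)\phi$ on $[-t,t]$. Hence
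$$(N-1)\rho g\le(1-\pi)\phi .$$

Let $P_0$ be the law of $(0,0,0,X,M)$ with independent $X\sim\mathcal N(0,1)$ and $M\sim g$. The last display gives $(N-1)\rho P_0\le P(\cdot\cap\{I=0\})$. Since $\{I=0\}\subset A^c$, it follows that $N\rho\le1$ and
$$P=\rho P_1+(N-1)\rho P_0+(1-N\rho)P_2\tag{7}$$
for a probability measure $P_2$ carried by $A^c$.

**Step 2: the coupling.** Independently for each SNP $j$, draw a label $L_j$ that equals each of $1,\dots,N$ with probability $\rho$ and equals $0$ otherwise.

- If $L_j=0$, draw one record from $P_2$ and give it to all copies.
- If $L_j=i\ge1$, draw a record from $P_1$ for copy $i$, and call its last coordinate $M_j$. Give every other copy a record $(0,0,0,X',M_j)$ with a fresh standard normal $X'$.

By (7), each copy has law $P^{\otimes p}$. All copies have the same $M$, and hence the same $V$. Write $U^{(i)}$ and $\xi^{(i)}$ for the objects in copy $i$. The vector $\xi^{(i)}$ is supported on $\{j:L_j=i\}$, so these vectors are orthogonal.

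**Step 3: counting dimensions.** Let $E=U^{(1)}+\dots+U^{(N)}$, and let $F$ be the orthogonal complement of $E$ in $E+V$. Then $\dim E\le NK$ and $\dim F\le K$. Since $U^{(i)}+V\subset E\oplus F$,
$$N\,\mathbb E\|\Pi_{U+V}\xi\|^2\le\mathbb E\sum_i\|\Pi_E\xi^{(i)}\|^2+\mathbb E\sum_i\|\Pi_F\xi^{(i)}\|^2.\tag{8}$$

For the first sum, condition on the labels and on the coordinates $(I,a,X)$ of all copies. This fixes $E$. If $L_j=i$, these coordinates in the other copies carry no further information about the record of copy $i$. Changing the sign of $\delta$ preserves $P_1$ and leaves $a$, $X$ and $T$ unchanged. Also, $X-a$ is independent noise.

So the variables $\xi_j^{(L_j)}$ with $L_j\ge1$ are conditionally independent, with mean zero and variance at most $\nu$. The conditional expectation of the first sum is therefore at most
$$\nu\sum_{j:L_j\ge1}(\Pi_E)_{jj}\le\nu\dim E\le\nu NK .$$

For the second sum, orthogonality gives
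$$\sum_i\|\Pi_F\xi^{(i)}\|^2=\operatorname{tr}\Big(\Pi_F\sum_i\xi^{(i)}\xi^{(i)\top}\Big)\le K\max_i\|\xi^{(i)}\|^2 .$$
By Jensen's inequality and the bound $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\max_i\|\xi^{(i)}\|^2\le h^2\log\big(N\,\mathbb Ee^{\|\xi\|^2/h^2}\big)\le h^2\log N+2p\,\mathbb E\xi_1^2 .$$
Substitute both bounds into (8) and divide by $N$. ∎

### S2 Proof of Lemma 2

**(a)** Let $\mathcal H\subset\mathcal O$ be the conditioning $\sigma$-field, and assume $\ell>0$. The vectors $e_j=\widetilde W_j-\beta_j$ are i.i.d. $\mathcal N(0,d_\eta\mathsf I)$. They are uncorrelated with the normal vectors $(\epsilon_{Xj}+Z_j,\epsilon_{Mj}+Z_j')$, and hence independent of $\mathcal H$. The variables $\varepsilon_j=\alpha_j+\epsilon_{Yj}$ are independent of $\mathcal H$ and the $e_j$.

Put
$$\mathsf A=\sum_{\mathcal S}\beta_j\beta_j^\top,\qquad \Psi=\mathsf A^{-1/2}\sum_{\mathcal S}\psi_j(\gamma),\qquad\Delta=\mathsf A^{-1/2}\Big(\sum_{\mathcal S}\widehat Q_j-\mathsf A\Big)\mathsf A^{-1/2}.$$
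By definition,
$$\psi_j(\gamma)=\mathbb E\big[(\beta_j+e_j)(\varepsilon_j-e_j^\top\gamma)+d_\eta\gamma\mid\mathcal O\big],$$
$$\widehat Q_j-\beta_j\beta_j^\top=\mathbb E\big[\beta_je_j^\top+e_j\beta_j^\top+e_je_j^\top-d_\eta\mathsf I\mid\mathcal O\big].$$
Given $\mathcal H$, the expressions inside the brackets are centered and independent over $j$. By (6), the first has covariance at most $Cd_\eta^2(\beta_j\beta_j^\top+\mathsf I)$. Conditional Jensen and the identity $\sum_{\mathcal S}\beta_j^\top\mathsf A^{-1}\beta_j=2$ now give
$$\mathbb E[|\Psi|^2\mid\mathcal H]\le Cd_\eta^2\Big(1+\frac{|\mathcal S|}\ell\Big),\qquad\mathbb E[\|\Delta\|_F^2\mid\mathcal H]\le Cd_\eta^2\Big(\frac1\ell+\frac{|\mathcal S|}{\ell^2}\Big).$$

When $\|\Delta\|_F\le1/2$, we have $\hat\gamma-\gamma=\mathsf A^{-1/2}(\mathsf I+\Delta)^{-1}\Psi$. Thus in all cases
$$|\hat\gamma-\gamma|^2\wedge1\le4|\Psi|^2/\ell+4\|\Delta\|_F^2,$$
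which proves (a).

**(b)** The linear map from $\beta_j$ to $(a_j,\delta_j)$ has squared norm at most $3$. Therefore
$$\ell\ge\frac13\min_{|x|=1}\sum_{j\in\mathcal S}(x_1a_j+x_2\delta_j)^2.\tag{9}$$
Let $n_\pm$ count the $j\in\mathcal S_{\mathtt x}\cap J$ with $|a_j|\ge1$ and $\pm\operatorname{sign}(a_j)\delta_j\ge1$. For any unit vector $x$, every SNP in one of these two groups satisfies $|x_1a_j+x_2\delta_j|\ge|x_1|+|x_2|\ge1$. So $\ell\ge\min(n_+,n_-)/3$.

By symmetry in $\delta$, both counts are binomial with mean $n$. Chebyshev's inequality gives $\mathbb P(\ell<n/6)\le8/n$. Now apply (a) and use $\mathbb E|\mathcal S|\ge n$. ∎

### S3 Proof of Theorem 1

We first show that
$$\mathbb E\|\Pi_{U+V}\delta\|^2\le\mathcal I.\tag{10}$$
In both designs we split $\delta$ into layers $\xi^{[k]}$ according to the value of $T_j$. We apply Lemma 1 to layer $k$ with $t=k$, and add the results by Minkowski's inequality.

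**Design A.** Take $D_3=[0,3]$ and $D_k=(k-1,k]$ for $k\ge4$. Given $I_j=1$ we have $T_j\le2+|\epsilon_{Mj}|$. Hence, conditionally on $I_j=1$ and $a_j$,
$$\mathbb P(T_j\in D_k)\le w_k:=e^{-(k-3)^2/2},\qquad\mathbb P(T_j\le k)\ge1/2 .$$
We may therefore take $h=1$ and $\nu=2w_k$, and we have $\mathbb E(\xi_1^{[k]})^2\le\pi w_k$.

The mediator associations are at most $2$ in absolute value. So $f_1(m)/\phi(m)\le e^{2|m|}$, and $\bar q(k)\le2\pi e^{2k}$. Thus $N_k=\max\{1,\lfloor e^{-2k}/(2\pi)\rfloor\}$ is admissible, and $1/N_k\le4\pi e^{2k}$. Lemma 1 gives
$$\mathbb E\|\Pi_{U+V}\xi^{[k]}\|^2\le K\Big(2w_k+8p\pi^2e^{2k}w_k+\frac{\log N_k}{N_k}\Big).$$

The series $\sum\sqrt{w_k}$ and $\sum e^k\sqrt{w_k}$ converge. The sum $\sum\sqrt{(\log N_k)/N_k}$ is bounded by an absolute constant, because terms with $N_k=1$ vanish and the other $N_k$ decrease by a factor of at least $7$ at each step. This proves (10).

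**Design B.** Take $D_k=(k-1,k]$ for $k\ge1$, with $h=k$ and $\nu=k^2$. Put $z_k=\exp\{-k^2/(2+2v_{\mathtt m})\}$. Given $I_j=1$, the variable $T_j=\max_\pm|\tau_Xa_j+\epsilon_{Mj}\pm\delta_j|$ is the larger absolute value of two $\mathcal N(0,1+v_{\mathtt m})$ variables. Hence
$$\mathbb P(T_j>k-1\mid I_j=1)\le2z_{k-1}\le2e^kz_k .$$

On $[-k,k]$ we have $f_1/\phi\le z_k^{-v_{\mathtt m}}$. Since $\bar q\le1$ and $v_{\mathtt m}\le\bar v$,
$$\bar q(k)\le\bar q(k)^{1/\bar v}\le(2\pi z_k^{-v_{\mathtt m}})^{1/\bar v}\le2\pi^{1/\bar v}/z_k .$$
Take $N=\lfloor1/\bar q(k)\rfloor$, so that $1/N\le2\bar q(k)$. Lemma 1 gives
$$\mathbb E\|\Pi_{U+V}\xi^{[k]}\|^2\le Kk^2\big(2+16e^kp\pi^{1+1/\bar v}\big).$$

Use this for $k\le k_0=\lceil C_0\sqrt{\log p}\rceil$. By Cauchy–Schwarz, the rest of $\delta$ has expected squared norm at most $p(6v_\delta^2z_{k_0})^{1/2}$, which is at most $1$ for large $C_0$. This proves (10).

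**From (10) to the theorem.** Put $t=\frac12\mathcal I^{-1/2}\le\frac12$ and $\gamma_\pm=\pm t(-\tau_X,1)^\top\in\Gamma$. Reveal $(a,\delta,X,M,\zeta)$, whose law does not depend on $\gamma$. Conditionally on these variables, $Y\sim\mathcal N(\pm t\delta,\sigma^2\mathsf I)$ under $\gamma_\pm$.

The estimator depends on $Y$ only through $\Pi_{U+V}Y$ and $\|Y-\Pi_{U+V}Y\|$. These are conditionally independent, and the second has the same law under both signs. The Kullback–Leibler divergence between the two laws of everything available is therefore
$$2t^2\sigma^{-2}\,\mathbb E\|\Pi_{U+V}\delta\|^2\le1/2 .$$
The two values of $\tau_Y$ differ by $2t$, and those of $\theta$ and of $\tau$ differ by $2t|\tau_X|$. The two-point bound gives the claims. Lemma 1 allowed $U$ to depend on $a$, so the last statement also follows. ∎

### S4 Proof of Corollary 1

Part (i) follows from Theorem 1.

For (ii), a null SNP enters each selected set with probability of order $\pi^{1+1/u}/\sqrt{\log p}$. For a relevant SNP, $X_j+Z_j\sim\mathcal N(0,(1+\eta^2)(1+u))$, so it enters $\mathcal S_{\mathtt x}$ with probability of order $\pi^{1/u}/\sqrt{\log p}$. It enters $\mathcal S_{\mathtt m}$ with smaller probability, because $v_{\mathtt m}<v_{\mathtt x}$.

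Among relevant SNPs, selection into $\mathcal S_{\mathtt x}$ is independent of $\delta_j$, and its probability increases with $|a_j|$. Requiring $|a_j|\ge1$ and $\delta_j\ge1$ thus costs only a constant factor. With $J=\{1,\dots,p\}$ we obtain
$$n\asymp\mathbb E|\mathcal S_{\mathtt x}\cup\mathcal S_{\mathtt m}|\asymp p\pi^{1+1/u}/\sqrt{\log p}.$$
Lemma 2(b) gives risk at most $C/n$ for $\theta$ and $\tau_Y$.

For $\tau_X$, note that
$$\widehat Q_{j,12}-\tau_X\widehat Q_{j,11}=\mathbb E\big[(a_j+e_{j1})(\delta_j+e_{j2}-\tau_Xe_{j1})+d_\eta\tau_X\mid\mathcal O\big].$$
Given $(a,\mathcal S_{\mathtt x})$, the variables $\delta_j+e_{j2}$ are centered, have bounded variance, and are independent of each other and of the $e_{j1}$. So the proof of Lemma 2(a) applies in dimension one, with this conditioning and with $\delta_j+e_{j2}$ in place of $\varepsilon_j$. Here $\ell=\sum_{\mathcal S_{\mathtt x}}a_j^2\ge n_+$, and the argument for (b) gives risk at most $C/n$ for $\hat\tau_X$.

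Finally, $|\hat\tau-\tau|\wedge1\le2(|\hat\tau_X-\tau_X|\wedge1)+(|\hat\tau_Y-\tau_Y|\wedge1)$, which gives the claim for $\tau$. ∎

### S5 Proof of Theorem 2

The middle inequality in (2) holds design by design, by Section 2.3. In this proof, $\ell$ is the smallest eigenvalue of $\sum_{j\le p}\beta_j\beta_j^\top$. Lemma 2(a) with $\lambda=0$ and $\eta=1$ gives
$$R_{\mathtt{MAGIC}}\le C\,\mathbb E\big[1\wedge(\ell^{-1}+p\ell^{-2})\big].\tag{11}$$

**Part (i), upper bound.** Reveal all the $\beta_j$. Let $x$ be a unit eigenvector for $\ell$, and put $t=\min(1/2,\ell^{-1/2})$. For $\gamma\in[-1/2,1/2]^2$, both $\gamma$ and $\gamma+tx$ lie in $\Gamma$. The conditional divergence between them is $t^2\ell/(2\sigma^2)\le1/2$, so their conditional expected losses sum to at least $t^2/8$.

Integrating over $\gamma\in[-1/2,1/2]^2$ shows that the conditional expected loss, averaged uniformly over $\Gamma$, is at least $t^2/64$. Taking expectations over the $\beta_j$ gives
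$$R_*\ge c\,\mathbb E[1\wedge\ell^{-1}].\tag{12}$$
Since $1\wedge p\ell^{-2}\le1\wedge\sqrt p\,\ell^{-1}\le\sqrt p\,(1\wedge\ell^{-1})$, (11) and (12) imply $R_{\mathtt{MAGIC}}\le C\sqrt p\,R_*$.

**Part (i), the extremal design.** Theorem 1 gives $R_K\ge c/K$. Evaluating the quadratic form at $(-\tau_X,1)$ shows that $\ell\le\|\delta\|^2$. So $\mathbb E\ell\le\sqrt p$, and (12) with Jensen's inequality gives $R_*\ge c/\sqrt p$.

Take $\eta=1/2$ and $\lambda=\mu$. A null SNP enters each selected set with probability at most $1/p$. A relevant SNP enters $\mathcal S_{\mathtt x}$ with probability at least $1/2$. For the pooled estimator, $\mathbb E|\mathcal S|\le\sqrt p+2$ and $n\ge\sqrt p/4$. Lemma 2(b) gives $R_{\mathtt{pool}}\le C/\sqrt p$, which proves the lower bound in (2).

For $K\le\sqrt p$, take $J=\{1,\dots,\lfloor K\sqrt p/4\rfloor\}$ and $\mathcal S=\mathcal S_{\mathtt x}\cap J$. Then $\mathbb E|\mathcal S|\le K/2$ and $n\ge cK$. Chebyshev's inequality gives $\mathbb P(|\mathcal S|>K)\le2/K$.

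Use the estimator of Lemma 2 if $|\mathcal S|\le K$, and zero otherwise. This is a $K$-score estimator, with $U$ spanned by the coordinate vectors indexed by $\mathcal S$ in the first case. Its risk is at most $C/K$, which completes (3).

**Part (ii), lower bound.** The classes $\mathcal G_p(r)$ increase with $r$, so we may assume $r\le1/2$. Take Design A with $\pi=p^{-1/2}$ and $\mu^2=2r\log p-4$. It belongs to $\mathcal G_p(r)$, and $R_1\ge c$ by Theorem 1.

Put
$$s=\min\Big\{2,\frac{1+2r}{4r}\Big\},\qquad\lambda=s\sqrt{2r\log p},\qquad\eta=1/\log p .$$
Then $d_\eta=p^{o(1)}$. A null SNP is selected with probability $p^{-rs^2+o(1)}$. A relevant SNP enters $\mathcal S_{\mathtt x}$ with probability $p^{-r(s-1)^2+o(1)}$, and enters $\mathcal S_{\mathtt m}$ with smaller probability. Since $r(2s-1)\le1/2$,
$$n=p^{1/2-r(s-1)^2+o(1)},\qquad\mathbb E|\mathcal S_{\mathtt x}\cup\mathcal S_{\mathtt m}|\le p^{1-rs^2+o(1)}.$$

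Lemma 2(b) gives $R_{\mathtt{pool}}\le p^{-rs^2+2r(s-1)^2+o(1)}$. For $r\le1/6$ we have $s=2$, and the exponent is $-2r$. Otherwise $r(s-1)^2=rs^2-1/2$, and the exponent is $rs^2-1$. In both cases it equals $-\Lambda(r)$.

**Part (ii), upper bound.** Fix a design in $\mathcal G_p(r)$ and any $s\in[1,2]$, and put $B=\sqrt{2r\log p}\ge1$. We drop the SNP index. Let $z$ be whichever of $a$ and $\delta$ has the smaller second moment, and put $D=\mathbb Ez^2$. Then $z=x^\top\beta$ with $x=(1,0)^\top$ or $x=(-\tau_X,1)^\top$. By symmetry, $|a|,|\delta|\le B$.

*Step 1: the risk of MAGIC.* Suppose $D>0$. The vector $y=(a/\sqrt{\mathbb Ea^2},\ \delta/\sqrt{\mathbb E\delta^2})^\top$ satisfies $\mathbb Eyy^\top=\mathsf I$ and $\mathbb E|y|^4\le4B^2/D$. By Chebyshev's inequality, $\sum_jy_jy_j^\top\succeq(p/2)\mathsf I$ except with probability at most $16B^2/(pD)$. On that event, (9) gives $\ell\ge pD/6$. Since $D\le B^2$, (11) yields
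$$R_{\mathtt{MAGIC}}\le C(\log p)^2\min\{1,(pD^2)^{-1}\}.\tag{13}$$
This is trivial when $D=0$.

*Step 2: posterior moments.* Put $m_k(w)=\mathbb E[z^k\mid W=w]$. Then $|m_k|\le B^{k-2}m_2$ for $k\ge2$.

Let $f$ be the density of $W$, so that $f\ge\phi/2$ and $m_2(w)f(w)=\mathbb E[z^2\phi(w-\beta)]$. The function $\phi(\cdot-\beta)/\phi$ has $L^s(\phi)$ norm $e^{(s-1)|\beta|^2/2}$. Minkowski's inequality therefore gives
$$\mathbb Em_2^2\le B^2\,\mathbb Em_2^s\le2B^2\int\Big(\frac{m_2f}{\phi}\Big)^s\phi\le2B^2D^sp^{rs(s-1)}.\tag{14}$$

To bound $m_1$, let $\beta'$ be obtained from $\beta$ by changing the sign of $z$ in the pair $(a,\delta)$. Then $|\beta'|\le B$ and $|\beta-\beta'|\le2\sqrt2|z|$, so
$$|\log\phi(w-\beta)-\log\phi(w-\beta')|\le2\sqrt2\,|z|(|w|+B).$$
By symmetry, $m_1f=\frac12\mathbb E[z\{\phi(w-\beta)-\phi(w-\beta')\}]$. Positive numbers $g,g'$ satisfy $|g-g'|\le\frac12(g+g')|\log g-\log g'|$. It follows that
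$$|m_1(w)|\le\sqrt2(|w|+B)\,m_2(w).$$
Also $|m_1|\le B$ and $\mathbb P(|W|>B+2\sqrt{\log p})\le p^{-2}$. Hence
$$\mathbb Em_1^2\le C(\log p)\,\mathbb Em_2^2+B^2p^{-2}.\tag{15}$$

*Step 3: the minimax risk.* Compare $\gamma=tx$ with $\gamma=0$, where $0<t\le1/B$. Let $z$ and $z'$ be conditionally independent draws from the posterior of $z$ given $W$. Integrating the squared likelihood ratio over $Y$ shows that the $\chi^2$ divergence for one SNP is
$$\mathbb Ee^{t^2zz'/\sigma^2}-1=\sum_{k\ge1}\frac{(t/\sigma)^{2k}}{k!}\,\mathbb Em_k^2\le t^2(\mathbb Em_1^2+\mathbb Em_2^2).$$

By (14) and (15), the Kullback–Leibler divergence for $p$ SNPs is at most $Ct^2(\log p)^2H$, where $H=1+p^{1+rs(s-1)}D^s$. Choose $t^2=c/\{(\log p)^2H\}$ with $c$ small. The two-point bound gives
$$R_*\ge c/\{(\log p)^2H\}.\tag{16}$$

*Step 4: the ratio.* We have $D^s\min\{1,(pD^2)^{-1}\}\le p^{-s/2}$. So (13) and (16) give
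$$\frac{R_{\mathtt{MAGIC}}}{R_*}\le C(\log p)^4\big(1+p^{1-s/2+rs(s-1)}\big)$$
uniformly over $\mathcal G_p(r)$. Minimizing over $s$ as in (1) completes the proof. ∎

### S6 Proof of Theorem 3

By (4), it suffices for (5) to prove $D_j\Omega_jD_j\preceq\frac98\Omega_j$ for each SNP. Drop the index, and put
$$s^2=\sigma_Y^2+\mathbb E\alpha^2+\gamma^\top\Sigma\gamma,\qquad g=\Sigma^{1/2}\gamma/s,$$
so that $|g|<1$. By (6),
$$\Omega=s^2\sigma_Y^{-4}\big\{\beta\beta^\top+\Sigma^{1/2}(\mathsf I+gg^\top)\Sigma^{1/2}\big\}.$$
We have $D\beta=\beta$, and $D$ commutes with $\Sigma$. So it remains to show that $D(\mathsf I+gg^\top)D\preceq\frac98(\mathsf I+gg^\top)$.

This is immediate for $D=\mathsf I$. The other two cases are symmetric, so take $D=\mathrm{diag}(1,0)$. Then
$$x^\top D(\mathsf I+gg^\top)Dx=(1+g_1^2)x_1^2,\qquad\min_{x_2}\,x^\top(\mathsf I+gg^\top)x=\frac{1+|g|^2}{1+g_2^2}\,x_1^2 .$$
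The ratio of the two coefficients is
$$1+\frac{g_1^2g_2^2}{1+|g|^2}\le1+\frac{|g|^4}{4(1+|g|^2)}\le\frac98 .$$

For sharpness, take unit standard errors, $\alpha_j=0$, $\tau_X=1/3$ and $\theta=\tau_Y=t$. Let $n_1\ge1$ SNPs have $\beta_j=\pm(1,1/3)^\top$, and let $n_2$ SNPs have $\beta_j=(0,\pm h)^\top$ with $h>0$. The instrument sets are nested.

For $x=(-1/3,1)^\top$ we have $\mathsf Mx=(0,n_2h^2)^\top$. So the ratio of the two variances of $\hat\tau_Y$ is $\sum x^\top D_j\Omega_jD_jx\big/\sum x^\top\Omega_jx$. As $n_1/n_2\to0$, this tends to
$$\frac{(1+2t^2)(1+h^2)+t^2}{(1+2t^2)(10/9+h^2)+4t^2/9}.$$
Letting $t\to\infty$ and $h\to0$ gives $3/(24/9)=9/8$. ∎
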